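# Optimal Complexity of Deterministic Eigenvalue-Based Methods for the Unbalanced Procrustes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many eigenvalue problems are needed to minimize $\operatorname{trace}(X^{\mathrm T}AX)+2\operatorname{trace}(X^{\mathrm T}B)$ over $n\times\ell$ matrices with orthonormal columns. We consider deterministic methods, in exact arithmetic, that know $B$ and access $A$ by asking for the $\ell$ smallest eigenpairs of $A+W$ for symmetric matrices $W$ of their choice. The self-consistent field iteration of Zhang, Yang, Shen, and Ying is such a method. Let $\|A\|_2,\|B\|_2\le1$, $\ell\ge2$, and $\varepsilon\le\ell^{-2}$. We prove that, in the worst case over all $n$, $\Theta(\log^2(1/\varepsilon))$ eigenvalue problems are necessary and sufficient to come within $\varepsilon$ of the global minimum. Thus no such method converges to the global minimum at a uniform linear rate, although $O(\log\log(1/\varepsilon))$ eigenvalue problems suffice for $\ell=1$. In the same model, for $\ell\ge2$ and large $n/\ell$, deciding whether a given point is a global minimizer takes $\Theta(n/\ell)$ eigenvalue problems, which is the order needed to recover all of $A$.

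**Key words.** Procrustes problem, self-consistent field iteration, oracle complexity, rational Krylov subspace

**AMS subject classifications.** 65F15, 65Y20, 90C26, 90C60

## 1. Introduction

Let $C$ and $D$ be real matrices with equally many rows and with $n$ and $\ell<n$ columns, respectively, and let $\mathbb O^{n\times\ell}=\{X\in\mathbb R^{n\times\ell}:X^{\mathrm T}X=I_\ell\}$. The unbalanced Procrustes problem is

$$\min_{X\in\mathbb O^{n\times\ell}}\|CX-D\|_F^2. \tag{1.1}$$

With $A=C^{\mathrm T}C$ and $B=-C^{\mathrm T}D$, it differs by a constant from

$$f_*(A,B):=\min_{X\in\mathbb O^{n\times\ell}}\left\{f(X):=\operatorname{trace}(X^{\mathrm T}AX)+2\operatorname{trace}(X^{\mathrm T}B)\right\}. \tag{1.2}$$

Applications are described in [7], optimality conditions in [4, 6], and iterative methods in, e.g., [3, 12].

Zhang, Yang, Shen, and Ying [17] showed that a global minimizer of (1.2) spans an eigenspace of $E(X)=A+XB^{\mathrm T}+BX^{\mathrm T}$ for its $\ell$ smallest eigenvalues. This led them to a self-consistent field (SCF) iteration, which solves one symmetric eigenvalue problem per step, and to a variant with subspace acceleration. They proved monotonicity and, under nondegeneracy assumptions, convergence to a point satisfying their necessary conditions. Lu and Li [9] later found the sharp local rate. These results leave open how fast the *global* minimum could be reached with a better choice of eigenvalue problems, or with a better use of their solutions.

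For $\ell=1$, problem (1.2) is the trust-region subproblem on a sphere. Ye's combination of bisection and Newton's method [16] has a doubly logarithmic dependence on the accuracy. Methods based on bordered symmetric matrices [14] and on one indefinite generalized eigenvalue problem [1] are also available, as are lower bounds on the number of matrix-vector products [2]. For $\ell=n-1$, Shu [13] recently proved NP-hardness. That result does not bound the number of eigenvalue problems, and it does not apply to the small $\ell$ for which SCF was designed. We know of no earlier lower bound on that number specific to $\ell\ge2$.

In this paper, we allow a deterministic method to ask for the $\ell$ smallest eigenpairs of $A+W$, for any symmetric $W$, and we count only these calls. Let $\operatorname{err}_k(\ell)$ be the smallest worst-case error in $f$ achievable with $k$ calls, over all $n$ and all data with $\|A\|_2,\|B\|_2\le1$. Our main result is that, for an absolute constant $c$,

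$$\ell^{-1}e^{-c\sqrt k}\ \le\ \operatorname{err}_k(\ell)\ \le\ 36\,\ell\,2^{-\sqrt k}\qquad(\ell\ge2,\ k\ge1). \tag{1.3}$$

Our contributions are the following.

(i) We prove the lower bound in (1.3). It rests on explicit instances whose near-minimizers do not lie close to any small subspace, and on an adversary that handles modifications $W$ of arbitrary rank.

(ii) We attain the upper bound with modifications of rank at most $2\ell$, as in $E(X)$, followed by the global solution of one projected problem.

(iii) For $\ell\ge2$ and large $n/\ell$, we show that a deterministic test for global optimality needs $\Omega(n/\ell)$ calls. Hence the necessary conditions of [17], which take one call to check, cannot be completed to a characterization by any number of calls independent of $n$.

For comparison, we also adapt Ye's idea to this model, where it solves the case $\ell=1$ with $O(\log\log(1/\varepsilon))$ calls.

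The paper is organized as follows. Section 2 defines the class of methods and collects optimality conditions. We construct the hard instances in section 3 and prove the lower bounds in section 4. Section 5 gives the matching method, and section 6 concludes.

**Notation.** The range of a matrix $X$ is $\mathcal R(X)$, and $X^\dagger$ is its pseudoinverse. An unmarked norm is the Euclidean or spectral norm. The eigenvalues of $A$ are $\theta_1\le\dots\le\theta_n$. The compression of $A$ to a subspace with orthogonal projector $\Pi$ is the restriction of $\Pi A\Pi$ to that subspace. We write $t_+=\max\{t,0\}$ and use $[x;y]$ for vertical concatenation. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute.

## 2. Eigenvalue-based methods and optimality conditions

### 2.1. The class of methods

**Definition 2.1.** A *call* specifies a symmetric $W\in\mathbb R^{n\times n}$. A *valid answer* consists of the $\ell$ smallest eigenvalues of $A+W$ and any corresponding orthonormal eigenvectors. An *eigenvalue-based method* receives $B$, makes calls, and outputs some $X\in\mathbb O^{n\times\ell}$. Each call and the output are arbitrary deterministic functions of $B$ and the earlier answers.

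The error of a method is the supremum of $f(X)-f_*(A,B)$ over all $n>\ell$, all symmetric $A$ and all $B$ with $\|A\|,\|B\|\le1$, and all valid answers. The infimum of this error over methods making at most $k$ calls is $\operatorname{err}_k(\ell)$.

An answer $(A+W)Z=Z\Psi$ also reveals $AZ$. A method can therefore project (1.2) onto the span of the eigenvectors it has received. In particular, both algorithms of [17], with exact eigensolves, are covered by Definition 2.1.

Allowing indefinite $A$ is harmless. Replacing $(A,B)$ by $((A+2I)/3,B/3)$ divides all errors by three and gives equivalent calls. The new problem has the form (1.1), since its matrix is positive definite.

### 2.2. Global optimality conditions

The following characterization is classical.

**Lemma 2.2** (see [8, Lemma 2.1]). *Let $H$ be symmetric. A vector $x\neq0$ minimizes $y^{\mathrm T}Hy+2b^{\mathrm T}y$ subject to $\|y\|=\|x\|$ if and only if $(H+\lambda I)x=-b$ and $H+\lambda I\succcurlyeq0$ for some $\lambda\in\mathbb R$.*

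For general $\ell$, every local minimizer of (1.2) satisfies

$$AX+X\Lambda=-B \tag{2.1}$$

for a symmetric $\Lambda$ [17, Lemma 2.1]. The next bound is stated in [3, Theorem 1]. We include a short proof.

**Lemma 2.3.** *At a global minimizer, $\Lambda+\theta_\ell I\succcurlyeq0$.*

*Proof.* By (2.1), every $Y\in\mathbb O^{n\times\ell}$ satisfies

$$f(Y)-f(X)=\operatorname{trace}\big((Y-X)^{\mathrm T}A(Y-X)\big)+\operatorname{trace}\big((Y-X)\Lambda(Y-X)^{\mathrm T}\big).$$

Let $(\lambda,z)$ be an eigenpair of $\Lambda$, and let $w$ be a unit vector such that $X^{\mathrm T}w$ is a nonzero multiple of $z$. Taking $Y=(I-2ww^{\mathrm T})X$ gives $w^{\mathrm T}Aw+\lambda\ge0$. By continuity, this holds for all unit vectors in the subspace $\{w:X^{\mathrm T}w\in\operatorname{span}\{z\}\}$, which has dimension $n-\ell+1$. The Courant–Fischer theorem gives $\theta_\ell\ge-\lambda$. ∎

## 3. A family of hard instances

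The construction has three stages. We first build a least squares problem whose minimum over a sphere is almost a cubic function of the squared radius. We then cancel this cubic by means of a plane rotation, so that a whole interval of Lagrange multipliers becomes almost optimal. Finally, we embed the result in (1.2).

Throughout this section, $\ell\ge2$ and $m$ is an integer exceeding a sufficiently large absolute constant. We put

$$M=30m,\qquad \zeta=e^{-M},\qquad s=\zeta^5 .$$

### 3.1. A least squares problem with a cubic value function

Let $h(x)=1/(2\cosh(x/2))$. The following estimates are standard consequences of Poisson summation (cf. [15]).

**Lemma 3.1.** *Let $p\ge1$ be an integer.*

(i) *For every real $x$, $\ \big|\frac1{\pi p}\sum_{j\in\mathbb Z}h(j/p-x)-1\big|\le e^{-p}$.*

(ii) *Every finite Toeplitz matrix $[h((i-j)/p)]_{i,j}$ has smallest eigenvalue at least $e^{-10p}$.*

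*Proof.* The Fourier transform of $h$ is $\widehat h(\xi)=\pi/\cosh(\pi\xi)$. By Poisson summation, the left side of (i) is at most $2\sum_{j\ge1}1/\cosh(2\pi^2jp)\le e^{-p}$. The symbol of the Toeplitz matrix at $t\in[-\pi,\pi]$ is

$$p\sum_{j\in\mathbb Z}\widehat h\big(p(t+2\pi j)\big)\ge\frac{\pi p}{\cosh(\pi^2p)}\ge e^{-10p},$$

which proves (ii). ∎

For $|j|\le2M^2$, define positive numbers $\tau_j$ and $a_j$ by

$$\tau_j=e^{j/M},\qquad a_j^2=\frac{2\,\tau_j^{1/2}}{3\pi M(1+\zeta)} .$$

Summing a geometric series gives $\|a\|^2:=\sum_ja_j^2\le1/\zeta$.

Let the vector $y$ consist of blocks $y_j\in\mathbb R^\ell$, $|j|\le2M^2$, and one further block $y_\circ$ of dimension at least $\ell m^2$. For $u\in\mathbb R^\ell$, set

$$q(u,y)=\sum_j\tau_j\|y_j-a_ju\|^2 .$$

Thus $y_\circ$ contributes to $\|y\|$ but not to $q$. For $\lambda>0$ and a unit vector $u$, define $y(\lambda,u)$ by

$$y_j=\frac{a_j\tau_j}{\tau_j+\lambda}\,u,\qquad y_\circ=0. \tag{3.1}$$

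The number $t(\lambda)=\|a\|^2-\|y(\lambda,u)\|^2$ does not depend on $u$ and lies in $[0,1/\zeta]$.

**Lemma 3.2.** *Let $\|u\|=1$. Then*

(i) $q(u,y)\ge\frac13(\|a\|^2-\|y\|^2)_+^3$ *for all $y$;*

(ii) $q(u,y(\lambda,u))\le\frac13t(\lambda)^3+3\zeta$ *for $0<\lambda\le1$.*

*Proof.* Minimizing $q(u,y)+\lambda\|y\|^2$ block by block shows that

$$q(u,y)\ge\lambda(\|a\|^2-\|y\|^2)-\psi(\lambda),\qquad \psi(\lambda):=\sum_{|j|\le2M^2}\frac{a_j^2\lambda^2}{\tau_j+\lambda}, \tag{3.2}$$

with equality at $y(\lambda,u)$.

We have $\tau_j^{1/2}/(\tau_j+\lambda)=\lambda^{-1/2}h(j/M-\log\lambda)$. By Lemma 3.1(i), the sum in (3.2), extended to all $j\in\mathbb Z$, lies between $\frac23(1-2\zeta)\lambda^{3/2}$ and $\frac23\lambda^{3/2}$. If $\lambda\le1$, each added term is at most $\frac{2}{3\pi M}e^{-|j|/(2M)}$, so their total is at most $\frac8{3\pi}\zeta$. Hence

$$\psi(\lambda)\le\tfrac23\lambda^{3/2}\quad(\lambda>0),\qquad \psi(\lambda)\ge\tfrac23\lambda^{3/2}-3\zeta\quad(0<\lambda\le1).$$

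Both claims now follow from (3.2) and the identity $\sup_{\lambda>0}(\lambda t-\frac23\lambda^{3/2})=\frac13t_+^3$. ∎

### 3.2. Cancelling the cubic

For $Z=[x,z]\in\mathbb R^{2\times2}$, put

$$\chi(Z)=8+8x_1^2-2x_1x_2-2z_1-16z_2,\qquad\text{and let}\quad Z_\varphi=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}.$$

**Lemma 3.3.** *For every orthogonal $Z$, $\ \chi(Z)+(-x_1x_2)_+^3\ge0$. Moreover, $\chi(Z_\varphi)=-\varphi^3+O(\varphi^4)$.*

*Proof.* The inequality is unchanged when $x$ is replaced by $-x$, so we may take $Z=Z_\varphi$. With $\alpha=\sin\varphi$ and $\beta=\cos\varphi$,

$$\chi(Z_\varphi)=2(1-\beta)\big(4(1-\beta)-\alpha\big),\qquad -x_1x_2=\alpha\beta .$$

This gives the expansion, and it shows that $\chi\ge0$ if $\alpha\le0$ or $\beta\le0$.

Suppose $\alpha,\beta>0$. Since $1-\beta=\alpha^2/(1+\beta)\ge\alpha^2/2$ and $1-2\alpha\le(1-\alpha^2)^2=\beta^4$, we obtain

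$$\chi(Z_\varphi)\ge-\frac{2\alpha^3(1-2\alpha)}{1+\beta}\ge-\frac{2\alpha^3\beta^4}{1+\beta}\ge-\alpha^3\beta^3 .$$

This completes the proof. ∎

For $V\in\mathbb R^{\ell\times(\ell-1)}$ and $u\in\mathbb R^\ell$, we define a matrix $Z=[x,z]$ and a penalty $g$. If $\ell=2$, let $x=u$, $z=V$, and $g=0$. If $\ell\ge3$, partition

$$[V,u]=\begin{bmatrix}z&V_{12}&u'\\ \tilde z&V_{22}&u''\end{bmatrix},\qquad z,u'\in\mathbb R^2,\quad V_{22}\in\mathbb R^{(\ell-2)\times(\ell-2)},$$

and let

$$x=2u',\qquad g=\ell-\tfrac{11}4+\|u'\|^2-\operatorname{trace}(V_{22}).$$

The penalty keeps $\|u'\|$ near $1/2$. Shu [13] uses a related trace-norm penalty to fix the moduli of the entries of a unit vector.

Now set

$$F(V,u,y)=q(u,y)+\frac{\chi(Z)}{3s^3}+\frac g{s^7},\qquad r(u,y)=\|y\|^2-u^{\mathrm T}Nu,$$

where $N$ is the symmetric matrix with $u^{\mathrm T}Nu=\|a\|^2\|u\|^2+x_1x_2/s$.

**Lemma 3.4.** (i) *If $[V,u]$ is orthogonal, then $F(V,u,y)\ge-\zeta-4s^{-2}|r(u,y)|$ for all $y$.*

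(ii) *Let $0<\lambda\le1$, and let $d\in\mathbb R^\ell$ have second entry zero. There is an orthogonal $[V,u]$ such that, with $y=y(\lambda,u)$,*

$$r(u,y)=0,\qquad F(V,u,y)\le O(\zeta),\qquad |d^{\mathrm T}u|\ge\|d\|/4 .$$

*Proof.* For (i), we first show that

$$g\ge0\quad\text{and}\quad\chi(Z)+(-x_1x_2)_+^3\ge-c_1\sqrt g \tag{3.3}$$

for an absolute constant $c_1$. For $\ell=2$ this is Lemma 3.3.

For $\ell\ge3$, orthogonality gives $V_{22}V_{22}^{\mathrm T}=I-u''u''^{\mathrm T}-\tilde z\tilde z^{\mathrm T}$. Let $\alpha_i$ and $\beta_i$ be the ordered eigenvalues of $I-u''u''^{\mathrm T}$ and $V_{22}V_{22}^{\mathrm T}$, respectively. Then $0\le\beta_i\le\alpha_i\le1$, so $\sqrt{\alpha_i}-\sqrt{\beta_i}\ge(\alpha_i-\beta_i)/2$. Therefore

$$\operatorname{trace}(V_{22})\le\sum_i\sqrt{\beta_i}\le\ell-3+\|u'\|-\tfrac12\|\tilde z\|^2,$$

and so $g\ge(\|u'\|-\frac12)^2+\frac12\|\tilde z\|^2$.

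The entries of $Z^{\mathrm T}Z-I$ are $4\|u'\|^2-1$, $-2u''^{\mathrm T}\tilde z$, and $-\|\tilde z\|^2$. All are $O(\sqrt g)$, so $Z$ is within $O(\sqrt g)$ of an orthogonal polar factor. The function $\chi(Z)+(-x_1x_2)_+^3$ is Lipschitz on $\{\|Z\|_F\le3\}$ and nonnegative at that factor. This proves (3.3).

Put $t=\|a\|^2-\|y\|^2$ and $\bar t=-x_1x_2/s$. Then $\bar t-t=r(u,y)$ and $|\bar t|\le2/s$. Lemma 3.2(i) and the convexity of $t_+^3$ give $q\ge\frac13\bar t_+^{\,3}-4s^{-2}|r|$. Consequently,

$$F+4s^{-2}|r|\ge-\frac{c_1\sqrt g}{3s^3}+\frac g{s^7}\ge-\frac{c_1^2s}{36}\ge-\zeta .$$

For (ii), choose $\varphi\in[0,\pi/4]$ with $\sin\varphi\cos\varphi=s\,t(\lambda)$, which is possible because $s\,t(\lambda)\le\zeta^4$. Let $[x,z]=Z_\varphi$. For $\ell=2$, this determines $[V,u]$. For $\ell\ge3$, take

$$[V,u]=\begin{bmatrix}z&-\frac{\sqrt3}2x\omega^{\mathrm T}&\frac12x\\[2pt] 0&I-\frac12\omega\omega^{\mathrm T}&\frac{\sqrt3}2\omega\end{bmatrix}$$

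with a unit vector $\omega\in\mathbb R^{\ell-2}$. This matrix is orthogonal and has $g=0$.

In both cases $r(u,y)=0$, and Lemmas 3.2(ii) and 3.3 give

$$F\le\tfrac13t(\lambda)^3+3\zeta-\tfrac13t(\lambda)^3+O\big(s\,t(\lambda)^4\big)=O(\zeta).$$

For $\ell=2$, we have $|d^{\mathrm T}u|=\|d\|\cos\varphi\ge\|d\|/4$. For $\ell\ge3$, write $d=[d_1;0;d'']$ and choose $\omega$ parallel to $d''$ with the appropriate sign. Then $|d^{\mathrm T}u|=\frac12|d_1|\cos\varphi+\frac{\sqrt3}2\|d''\|\ge\|d\|/4$. ∎

### 3.3. Embedding in the Procrustes problem

The key property in the next theorem is (c). It says that lowering $A_0$ along *any* direction in a large subspace lowers the minimum by a definite amount.

**Theorem 3.5.** *There is an absolute constant $m_0$ with the following property. For $\ell\ge2$, $m\ge m_0$, and $n\ge3604\,\ell m^2$, there are a symmetric $A_0\in\mathbb R^{n\times n}$, a matrix $B_0\in\mathbb R^{n\times\ell}$, a number $\delta>0$, and subspaces $\mathcal H$ and $\mathcal V\subseteq\mathcal H^\perp$ such that the following hold.*

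(a) *$\mathcal R(B_0)\subseteq\mathcal H$ and $\dim(\mathcal H+A_0\mathcal H)\le\dim\mathcal H+\ell$.*

(b) *The compression of $A_0$ to $\mathcal H^\perp$ is positive semidefinite and has nullity at least $\ell m^2$. The space $\mathcal V$ has dimension $(\ell-1)m^2$ and is spanned by eigenvectors of this compression with eigenvalues at least $\delta$.*

(c) *For every unit vector $v\in\mathcal V$,*

$$f_*(A_0-\delta vv^{\mathrm T},B_0)\le f_*(A_0,B_0)-e^{-24m}.$$

(d) $\|A_0\|+\|B_0\|+\delta\le\ell\,e^{O(m)}$.

*Proof.* Write

$$F(V,u,y)=F_0+[u;y]^{\mathrm T}G\,[u;y]+2\operatorname{trace}(L^{\mathrm T}V),$$

where $F_0$ is constant and $G$ is symmetric. By construction, there is a number $\Gamma=e^{O(m)}$, independent of $\ell$ and $n$, that bounds $\|G\|$, $\|L\|$, $\|N\|$, and $4s^{-2}$. Put

$$\gamma=(2\Gamma)^{-1/2},\quad J=(I_\ell-\gamma^2N)^{1/2},\quad S=\operatorname{diag}(J^{-1},\gamma^{-1}I),\quad S_1=[J^{-1},0].$$

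Note that $\frac12I\preccurlyeq J^2\preccurlyeq\frac32I$. With $\rho_1=36\Gamma^4/\zeta$ and $\rho_2=32\ell\rho_1^2/\zeta$, define

$$A_0=\begin{bmatrix}-\rho_2I_{\ell-1}&0\\0&\widehat A\end{bmatrix},\qquad \widehat A=SGS+\rho_1S_1^{\mathrm T}S_1,\qquad B_0=\begin{bmatrix}L^{\mathrm T}\\-\rho_1S_1^{\mathrm T}\end{bmatrix}.$$

Choose the dimension of $y_\circ$ so that $A_0$ has order $n$. The assumption on $n$ makes this dimension at least $\ell m^2$.

Let $\mathcal H$ be spanned by the first $2\ell-1$ coordinate vectors, and identify $\mathcal H^\perp$ with the space of vectors $y$. The compression of $A_0$ to $\mathcal H^\perp$ multiplies $y_j$ by $\gamma^{-2}\tau_j$ and annihilates $y_\circ$. Let $\mathcal V$ consist of the vectors supported on the blocks $j=-30i$, $1\le i\le m^2$, with second entry zero in each block. Put $\delta=\gamma^{-2}e^{-m}$. Then (a), (b), and (d) follow from the definitions.

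To prove (c), let $f$ be the objective function for $(A_0,B_0)$. We first bound $f$ from below at points of the form

$$X=\begin{bmatrix}V^{\mathrm T}\\ wu^{\mathrm T}\end{bmatrix},\qquad [V,u]\in\mathbb O^{\ell\times\ell},\quad\|w\|=1. \tag{3.4}$$

Write $Sw=[\hat u;y]$ and $\eta=\|\hat u-u\|$. Expanding $f$ gives

$$f(X)=c_0+F(V,\hat u,y)+\rho_1\eta^2,\qquad c_0:=-(\ell-1)\rho_2-\rho_1-F_0. \tag{3.5}$$

Since $\|w\|=1$, we have $\|\hat u\|\le\sqrt2$, $\|y\|\le\sqrt{2\Gamma}$, and $\gamma^2r(u,y)=\|Ju\|^2-\|J\hat u\|^2$. Hence

$$|r(u,y)|\le8\Gamma\eta,\qquad |F(V,\hat u,y)-F(V,u,y)|\le4\Gamma^2\eta .$$

Lemma 3.4(i) now yields $f(X)\ge c_0-\zeta-12\Gamma^2\eta+\rho_1\eta^2\ge c_0-2\zeta$.

Next let $X=[X_1;X_2]\in\mathbb O^{n\times\ell}$ be arbitrary, where $X_1$ has $\ell-1$ rows. Put $\xi=(\ell-1-\|X_1\|_F^2)^{1/2}$. Take a thin singular value decomposition $X_1=P\Sigma Q^{\mathrm T}$ and a unit vector $u\perp\mathcal R(Q)$. Then $V=QP^{\mathrm T}$ and $w=X_2u$ define a point $\bar X$ of the form (3.4), and

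$$\|X-\bar X\|_F^2=\|I-\Sigma\|_F^2+\|X_2Q\|_F^2\le2\xi^2 .$$

On $\mathbb O^{n\times\ell}$, the function $f(X)+\rho_2\|X_1\|_F^2$ has Lipschitz constant at most $2\sqrt\ell(\|\widehat A\|+\|B_0\|)\le8\sqrt\ell\rho_1$ in the Frobenius norm. Thus

$$f(X)\ge f(\bar X)+\rho_2\xi^2-8\sqrt{2\ell}\,\rho_1\xi\ge f(\bar X)-\zeta .$$

We conclude that

$$f_*(A_0,B_0)\ge c_0-3\zeta. \tag{3.6}$$

Finally, fix a unit vector $v\in\mathcal V$. For $1\le i,j\le m^2$, put $\lambda_i=e^{-i/m}=\tau_{-30i}$ and

$$Y_{ij}=\frac{a_{-30j}\lambda_j}{\lambda_j+\lambda_i}=\lambda_i^{-1/2}\,h\Big(\frac{i-j}m\Big)\,\lambda_j^{1/2}a_{-30j},\qquad d^{(i)}=\sum_jY_{ij}v_{-30j}.$$

We have $\lambda_i\le1$ and $\lambda_ja_{-30j}^2\ge e^{-3m/2}/(300m)$. By Lemma 3.1(ii), the smallest singular value of $Y$ has square at least $e^{-21.5m}/(300m)$. Hence some $i$ satisfies

$$\|d^{(i)}\|^2\ge\frac{e^{-21.5m}}{300m^3}.$$

Apply Lemma 3.4(ii) to $\lambda_i$ and $d^{(i)}$, and put $w=[Ju;\gamma y]$. This is a unit vector because $r(u,y)=0$. By (3.5), the point (3.4) satisfies $f(X)\le c_0+O(\zeta)$. By (3.1),

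$$\delta\|X^{\mathrm T}v\|^2=e^{-m}\big(u^{\mathrm T}d^{(i)}\big)^2\ge\frac{e^{-22.5m}}{4800m^3}.$$

The objective function for $(A_0-\delta vv^{\mathrm T},B_0)$ takes the value $f(X)-\delta\|X^{\mathrm T}v\|^2$ at $X$. Since $\zeta=e^{-30m}$, comparison with (3.6) proves (c) for large $m$. ∎

## 4. Lower bounds

### 4.1. Answering the calls

We use the idea, due to Nemirovsky and Yudin [10], of rotating the unexplored part of the data. The new difficulty is that an answer also certifies that no smaller eigenvalue exists. This is information about all of $A$, and it could rule out lowering $A$ in any direction. We overcome it by choosing the rotation that makes each returned eigenvalue as small as possible. The second-order optimality of that choice leaves room for the perturbation in Theorem 3.5(c).

Let $\mathcal G(\mathcal K)$ denote the group of orthogonal matrices that fix every vector of a subspace $\mathcal K$.

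**Lemma 4.1.** *Take the data of Theorem 3.5 with $m^2>4(k+1)$. Let $\mathcal K_0\supseteq\mathcal H$ satisfy*

$$\dim\mathcal K_0\le\dim\mathcal H+\ell,\qquad\dim(\mathcal K_0+A_0\mathcal K_0)\le\dim\mathcal K_0+\ell .$$

*Consider a deterministic procedure that makes at most $k$ calls and outputs $X\in\mathbb O^{n\times\ell}$. There are answers to its calls, a matrix $U_*\in\mathcal G(\mathcal K_0)$, and a unit vector $v\in U_*\mathcal V$ orthogonal to $\mathcal K_0+\mathcal R(X)$, such that the answers are valid for both $A=U_*A_0U_*^{\mathrm T}$ and $A-\delta vv^{\mathrm T}$.*

*Proof.* *Step 1: The answers.* Start with $A=A_0$ and $\mathcal K=\mathcal K_0$. Given a call $W$, perform the following step for $j=1,2,\dots$. Choose $U\in\mathcal G(\mathcal K)$ and a unit vector $z_j\perp z_1,\dots,z_{j-1}$ that jointly minimize

$$z_j^{\mathrm T}(UAU^{\mathrm T}+W)z_j .$$

Denote the minimum by $\mu_j$. Replace $A$ by $UAU^{\mathrm T}$ and $\mathcal K$ by $\mathcal K+\operatorname{span}\{z_j\}$. Stop after the first step $j\ge\ell$ that enlarges $\mathcal K$, and return $(\mu_i,z_i)$ for $i\le\ell$. The current $A$ and $\mathcal K$ are carried over to the next call.

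Each call enlarges $\mathcal K$ at most $\ell$ times, so at all times

$$\dim\mathcal K-\dim\mathcal H\le(k+1)\ell<\ell m^2. \tag{4.1}$$

In particular, $\mathcal K\ne\mathbb R^n$. Since $\mathcal K$ contains the orthonormal vectors $z_1,\dots,z_j$, the stopping rule is met in every call.

From now on, $A=U_*A_0U_*^{\mathrm T}$ denotes the final matrix, and $H\succcurlyeq0$ is its compression to $\mathcal H^\perp$. Consider any step, and let $\mathcal K$ and $\mathcal K_+$ be the subspaces before and after it. All later rotations lie in $\mathcal G(\mathcal K_+)\subseteq\mathcal G(\mathcal K)$ and fix $z_j$. Therefore

$$(Ux)^{\mathrm T}A(Ux)+x^{\mathrm T}Wx\ge\mu_j\|x\|^2\qquad\text{for }U\in\mathcal G(\mathcal K),\ x\perp z_1,\dots,z_{j-1}, \tag{4.2}$$

with equality for $U=I$ and $x=z_j$. Taking $U=I$ and using induction on $j$, we see that the $(\mu_j,z_j)$ are the smallest eigenpairs of $A+W$, in order. Thus the answers are valid for $A$.

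*Step 2: First-order information.* Suppose $z=z_j\notin\mathcal K$, and let $z_\perp\neq0$ be its component in $\mathcal K^\perp$. By (4.2) with $x=z$, the vector $z_\perp$ minimizes $z^{\mathrm T}Az$ over a sphere in $\mathcal K^\perp$, the other component of $z$ being fixed. Lemma 2.2 gives a number $\lambda$ such that

$$(A+\lambda I)z\in\mathcal K \tag{4.3}$$

and the compression of $A+\lambda I$ to $\mathcal K^\perp$ is positive semidefinite. By (4.1) and Theorem 3.5(b), $\mathcal K^\perp$ contains a nonzero null vector of $H$. Hence $\lambda\ge0$.

By (4.3), $Az\in\mathcal K_+$. So when $\dim\mathcal K$ increases by one, $\dim(\mathcal K+A\mathcal K)$ increases by at most one. It follows by induction that, throughout the process,

$$\dim(\mathcal K+A\mathcal K)\le\dim\mathcal K+\ell. \tag{4.4}$$

*Step 3: Second-order information.* Consider the last step $j$ of a call, to which Step 2 applies. Write $A_\lambda=A+\lambda I$. We claim that

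$$y^{\mathrm T}(A+W-\mu_jI)y\ge-2y^{\mathrm T}A_\lambda w-w^{\mathrm T}A_\lambda w \tag{4.5}$$

for all $y\perp z_1,\dots,z_{j-1}$ and all $w\in\mathcal K_+^\perp$.

The skew-symmetric matrix $T=(wz_\perp^{\mathrm T}-z_\perp w^{\mathrm T})/\|z_\perp\|^2$ vanishes on $\mathcal K$ and maps $z$ to $w$. Take $U=\exp(tT)$ and $x=z+ty$ in (4.2). Since $(A+W)z=\mu_jz$ and $\|Ux\|=\|x\|$, we obtain

$$t^2y^{\mathrm T}(A+W-\mu_jI)y\ge x^{\mathrm T}A_\lambda x-(Ux)^{\mathrm T}A_\lambda(Ux).$$

Expand both quadratic forms on the right about $z$. The cross terms cancel, because $Ux-x\in\mathcal K^\perp$ and $A_\lambda z\in\mathcal K$. As $Ux-z=t(y+w)+o(t)$, the right side equals

$$t^2\big(y^{\mathrm T}A_\lambda y-(y+w)^{\mathrm T}A_\lambda(y+w)\big)+o(t^2).$$

Dividing by $t^2$ and letting $t\to0$ proves (4.5).

*Step 4: The hidden direction.* For each call, take $\mathcal K_+$ and $\lambda$ from its last step. Let $\Pi$ be the orthogonal projector onto $\mathcal K_+^\perp$, and put $w(v)=(\Pi A_\lambda\Pi)^\dagger v\in\mathcal K_+^\perp$. Impose the following linear conditions on $v\in U_*\mathcal V$:

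- $v$ is orthogonal to the final $\mathcal K$. By (4.1) and $v\perp\mathcal H$, this gives at most $(k+1)\ell$ conditions.
- $X^{\mathrm T}v=0$. This gives $\ell$ conditions.
- $(I-\Pi)Aw(v)=0$ for each call. By (4.4), $(I-\Pi)A\Pi$ has rank at most $\ell$, so this gives at most $k\ell$ conditions in total.

Since $2(k+1)\ell<(\ell-1)m^2=\dim\mathcal V$, some unit vector $v$ satisfies all of them.

Fix a call and write $w=w(v)$. Because $H\succcurlyeq0$ and $\lambda\ge0$, any null vector of $\Pi A_\lambda\Pi$ in $\mathcal K_+^\perp$ is a null vector of $H$, and is therefore orthogonal to $v$. Hence $v$ lies in the range of $\Pi A_\lambda\Pi$, and $\Pi A_\lambda w=v$. The third condition then gives $A_\lambda w=v$.

In particular, $(H+\lambda I)w=v$. The vector $v$ lies in an invariant subspace of $H$ on which $H\succcurlyeq\delta I$, so $w^{\mathrm T}v\le1/\delta$. Apply (4.5) with $-\delta(v^{\mathrm T}y)w$ in place of $w$. This gives

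$$y^{\mathrm T}(A+W-\mu_jI)y\ge(2\delta-\delta^2w^{\mathrm T}v)(v^{\mathrm T}y)^2\ge\delta(v^{\mathrm T}y)^2$$

for all $y\perp z_1,\dots,z_{j-1}$.

Thus $A-\delta vv^{\mathrm T}+W\succcurlyeq\mu_jI$ on the orthogonal complement of $z_1,\dots,z_{j-1}$. Since $v\perp z_1,\dots,z_j$, the pairs $(\mu_i,z_i)$, $i\le j$, are still eigenpairs of this matrix, and hence are its smallest ones. As $j\ge\ell$, the answer is valid for $A-\delta vv^{\mathrm T}$. ∎

### 4.2. Approximating the global minimum

**Theorem 4.2.** *There is an absolute constant $c$ such that*

$$\operatorname{err}_k(\ell)\ge\ell^{-1}e^{-c\sqrt k}\qquad\text{for all }\ell\ge2,\ k\ge1 .$$

*The bound already holds on instances of order $n=O(\ell k)$.*

*Proof.* Take the least $m\ge m_0$ with $m^2>4(k+1)$, and let $n=3604\,\ell m^2$. Put $\rho=\|A_0\|+\|B_0\|+\delta$ and give the method the matrix $B_0/\rho$. A call $W$ for $A/\rho$ is equivalent to the call $\rho W$ for $A$, so Lemma 4.1 applies with $\mathcal K_0=\mathcal H$.

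We obtain a valid run on the normalized instance $((A-\delta vv^{\mathrm T})/\rho,\,B_0/\rho)$ whose output satisfies $X^{\mathrm T}v=0$. Before normalization, the objective value at $X$ is the same as for $(A,B_0)$. It is therefore at least $f_*(A,B_0)$, which equals $f_*(A_0,B_0)$ because $U_*B_0=B_0$.

On the other hand, Theorem 3.5(c), applied to $U_*^{\mathrm T}v$, gives

$$f_*(A-\delta vv^{\mathrm T},B_0)\le f_*(A_0,B_0)-e^{-24m}.$$

The error is thus at least $e^{-24m}/\rho\ge\ell^{-1}e^{-O(m)}$, and $m=O(\sqrt k)$. ∎

### 4.3. Recognizing a global minimizer

An *optimality test* is a deterministic procedure that receives $B$, a point $X\in\mathbb O^{n\times\ell}$, and the product $AX$. It makes calls and must decide correctly, for all normalized data and all valid answers, whether $X$ is a global minimizer. For $\ell=1$, the single call $W=0$ suffices by Lemma 2.2.

**Theorem 4.3.** *If $\ell\ge2$ and $n/\ell$ exceeds an absolute constant, then the least worst-case number of calls of an optimality test is $\Theta(n/\ell)$.*

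*Proof.* Let $m=\lfloor\sqrt{n/(3604\ell)}\rfloor$, and suppose that a test uses at most $k$ calls, where $4(k+1)<m^2$. We suppress the normalization by $\rho$.

Let $X$ be a global minimizer for $(A_0,B_0)$, and put $\mathcal K_0=\mathcal H+\mathcal R(X)$. By (2.1), $\mathcal R(A_0X)\subseteq\mathcal K_0$, so $\mathcal K_0$ satisfies the hypotheses of Lemma 4.1. Apply the lemma to the calls that the test makes on the input $(B_0,X,A_0X)$, taking $X$ as the output.

Since $U_*$ fixes $\mathcal K_0$ and $v\perp\mathcal K_0$, we have $AX=(A-\delta vv^{\mathrm T})X=A_0X$. The test therefore sees the same input and the same answers for both matrices. But $X$ is a global minimizer for $A$ and, by Theorem 3.5(c), is not one for $A-\delta vv^{\mathrm T}$. This contradiction gives $k\ge m^2/4-1=\Omega(n/\ell)$.

Conversely, cover the $n$ coordinates by $\lceil n/\ell\rceil$ sets of size $\ell$. For each set, call $W=-R\Pi$, where $\Pi$ is the coordinate projector. As $R\to\infty$, the returned subspaces tend to the coordinate subspaces, uniformly over $\|A\|\le1$. For large $R$, the returned vectors span $\mathbb R^n$. Their images under $A$ are known, so $A$ is determined. ∎

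## 5. A method with the optimal order of convergence

### 5.1. Linear systems from eigenvalue problems

The call $W=0$ gives $\theta_1,\dots,\theta_\ell$ and corresponding eigenvectors. Complete these eigenvectors to an orthonormal basis. In this basis,

$$A-\theta_\ell I=\operatorname{diag}(A_1,A_2),\qquad B=[B_1;B_2],\qquad A_1\preccurlyeq0,\quad A_2\succcurlyeq0,$$

and only $A_2$ is unknown. For $\sigma,\kappa>0$, the call

$$W(\sigma,\kappa)=\begin{bmatrix}-\sigma I_\ell-A_1&\kappa B_2^{\mathrm T}\\ \kappa B_2&0\end{bmatrix} \tag{5.1}$$

has rank at most $2\ell$. It produces a block analogue of the bordered matrices in [14].

**Lemma 5.1.** *Let $\kappa\le\sigma/4$, and let $[Z_1;Z_2]$ be the eigenbasis returned for (5.1). Then $Z_1$ is invertible and*

$$\big\|(A_2+\sigma I)^{-1}B_2+\kappa^{-1}Z_2Z_1^{-1}\big\|\le4\kappa/\sigma^2 .$$

*Proof.* By Weyl's inequality, the diagonal matrix of returned eigenvalues is $(\theta_\ell-\sigma)I+\Delta$ with $\|\Delta\|\le\kappa$. The second block row of the eigenvalue equation reads

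$$(A_2+\sigma I)Z_2=-\kappa B_2Z_1+Z_2\Delta .$$

Hence $\|Z_2\|\le2\kappa/\sigma\le1/2$, and so $\|Z_1^{-1}\|\le2$. Multiplying by $(A_2+\sigma I)^{-1}$ on the left and by $\kappa^{-1}Z_1^{-1}$ on the right gives the claim. ∎

### 5.2. A subspace method

We combine these approximate solves with geometrically spaced shifts. This choice goes back to Newman's approximation of $|x|$ [11]. The error formula (5.2) below is familiar from rational Krylov methods (see, e.g., [5]).

---

**Algorithm 5.1.** An eigenvalue-based subspace method for (1.2).

Given an integer $p\ge1$ and a sufficiently small $\kappa>0$, depending only on $p$:

1. Make the call $W=0$.
2. Make the calls $W(\sigma_{ij},\kappa)$, where $\sigma_{ij}=2^i(1+j/p)$ for $-p\le i\le1$ and $1\le j\le p$.
3. Let $\mathcal S$ be the span of all returned eigenvectors.
4. Output a global minimizer of $f$ over $\{X\in\mathbb O^{n\times\ell}:\mathcal R(X)\subseteq\mathcal S\}$.

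---

The algorithm makes $(p+1)^2$ calls. Step 4 needs no further call, because $A$ is known on $\mathcal S$.

**Theorem 5.2.** *If $\|A\|,\|B\|\le1$, then the error of Algorithm 5.1 is at most $9\ell\,2^{-p}$. Consequently, $\operatorname{err}_k(\ell)\le36\,\ell\,2^{-\sqrt k}$ for all $\ell,k\ge1$.*

*Proof.* Put $\epsilon=2^{-p}$, and let $X=[X_1;X_2]$ minimize $f(X)+\epsilon\|X_2\|_F^2$ over $\mathbb O^{n\times\ell}$. Then $f(X)\le f_*(A,B)+\ell\epsilon$.

Let $\Lambda$ be the multiplier of $X$ for the matrix $\operatorname{diag}(A_1,A_2+\epsilon I)$, whose $\ell$th smallest eigenvalue is zero. By Lemma 2.3 and (2.1), $0\preccurlyeq\Lambda\preccurlyeq(3+\epsilon)I$. Hence each unit eigenvector $z$ of $\Lambda$ satisfies

$$X_2z=-(A_2+\lambda I)^{-1}B_2z\qquad\text{for some }\lambda\in[2^{-p},4].$$

Choose $i\in\{-p,\dots,1\}$ with $\lambda\in[2^i,2^{i+1}]$, and define

$$R(t)=\prod_{j=1}^p\frac{(\lambda-\sigma_{ij})(t-\sigma_{ij})}{(\lambda+\sigma_{ij})(t+\sigma_{ij})}.$$

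Then $|R(t)|\le3^{-p}$ for $t\ge0$. If $\lambda$ is not one of these shifts, then $R(-\lambda)=1$, and partial fractions give

$$\frac{1-R(t)}{t+\lambda}=\sum_{j=1}^p\frac{c_{ij}(\lambda)}{t+\sigma_{ij}}. \tag{5.2}$$

Since $R$ contains the factor $\lambda-\sigma_{ij}$, each coefficient $c_{ij}$ extends continuously to $[2^i,2^{i+1}]$. So (5.2) holds on the whole interval, with coefficients bounded in terms of $p$ alone. It follows that

$$\Big\|X_2z+\sum_jc_{ij}(\lambda)(A_2+\sigma_{ij}I)^{-1}B_2z\Big\|\le3^{-p}.$$

The space $\mathcal S$ contains the first $\ell$ coordinate vectors. By Lemma 5.1, for $\kappa$ small enough in terms of $p$, the vector $Xz$ is therefore within $\epsilon$ of $\mathcal S$. Thus $\|X-\Pi X\|_F\le\sqrt\ell\,\epsilon$, where $\Pi$ projects onto $\mathcal S$.

Let $\widetilde X$ be an orthonormal polar factor of $\Pi X$ with range in $\mathcal S$. Since $(1-t)^2\le1-t^2$ for each singular value $t$ of $\Pi X$, we have $\|\widetilde X-\Pi X\|_F\le\|X-\Pi X\|_F$. Hence $\|\widetilde X-X\|_F\le2\sqrt\ell\,\epsilon$. As $f$ is $4\sqrt\ell$-Lipschitz on $\mathbb O^{n\times\ell}$, we obtain $f(\widetilde X)\le f_*(A,B)+9\ell\epsilon$.

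For $k\ge4$, take $p=\lfloor\sqrt k\rfloor-1$. For $k\le3$, every feasible point has error at most $6\ell\le36\ell\,2^{-\sqrt k}$. ∎

Theorems 4.2 and 5.2 prove (1.3). Solving the two inequalities for $k$ gives the following statement.

**Corollary 5.3.** *For $\ell\ge2$ and $0<\varepsilon\le\ell^{-2}$, the least $k\ge1$ with $\operatorname{err}_k(\ell)\le\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$.*

*Remark 5.4.* The calls in step 2 are independent of one another, so two rounds of calls already attain the optimal order. Algorithm 5.1 is meant to establish this order, and we make no claim about its practical speed. It uses a small coupling $\kappa$ and requires the global solution of a problem of order at most $\ell(p+1)^2$.

### 5.3. Comparison with one column

The next proposition shows that Theorem 4.2 needs $\ell\ge2$. Its proof follows Ye's two-phase strategy [16], with interpolation in place of Newton steps.

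**Proposition 5.5.** *For $\ell=1$, normalized data, and $0<\varepsilon\le1/4$, an error of $O(\varepsilon)$ is achievable with $O(\log\log(1/\varepsilon))$ calls.*

*Proof.* Here $A_1=0$ and $B_1$ is a scalar. If $|B_1|<\varepsilon$, replace $B_1$ by $\varepsilon$, which changes $f$ by $O(\varepsilon)$. Put

$$x(\lambda)=-[B_1/\lambda;\ (A_2+\lambda I)^{-1}B_2],\qquad\phi(\lambda)=\|x(\lambda)\|^2 .$$

The equation $\phi=1$ has a root $\lambda_*\in[\varepsilon,2]$. By Lemma 2.2, $x(\lambda_*)$ is a global minimizer of the modified problem. We have $|\phi'|\ge\varepsilon^2/4$ on $(0,2]$, and by Lemma 5.1 one call evaluates $x(\lambda)$ and $\phi(\lambda)$ to any prescribed accuracy.

First bisect at geometric means. With a small enough evaluation error, each step either determines the sign of $\phi(\lambda)-1$ or certifies $|\lambda-\lambda_*|\le\varepsilon\lambda$, in which case we stop. Otherwise, after $O(\log\log(1/\varepsilon))$ steps, we have a bracket $[\alpha,(1+\eta)\alpha]$ with $\eta\le1/4$.

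The function $\phi$ is a nonnegative combination of terms $(t+\lambda)^{-2}$ with $t\ge0$. On the bracket, therefore,

$$0\le\phi''\le\frac{3|\phi'(\alpha)|}{\alpha},\qquad|\phi'|\ge\frac{|\phi'(\alpha)|}{(1+\eta)^3}.$$

Linear interpolation at the endpoints locates $\lambda_*$ to within $\frac38(1+\eta)^3\eta^2\alpha\le\frac34\eta^2\alpha$. With sufficiently accurate evaluations, it does so to within $\eta^2\alpha$. Hence two calls replace $2\eta$ by at most $(2\eta)^2$.

After $O(\log\log(1/\varepsilon))$ further calls, we have $|\lambda-\lambda_*|\le\varepsilon\lambda$. Then $\|x(\lambda)-x(\lambda_*)\|\le\varepsilon$, and normalizing the computed $x(\lambda)$ gives an error of $O(\varepsilon)$. ∎

## 6. Conclusions

In this paper, we have determined how far the eigenvalue-based approach of [17] can be improved in the worst case. For deterministic methods, normalized data, and each fixed $\ell\ge2$, the best error after $k$ symmetric eigenvalue problems is $\exp(-\Theta(\sqrt k))$ for large $k$. Modifications of rank at most $2\ell$ and one subspace projection attain this order, and neither higher rank nor further adaptivity improves it. For $\ell\ge2$ and large $n/\ell$, an exact optimality test needs as many calls, up to a constant factor, as recovering $A$.

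The hard instances depend on $k$ and have widely separated scales. They do not conflict with the local convergence results of [9, 17] or with the good performance reported in [17]. We have not determined the sharp constant in the exponent, and our lower bounds do not cover randomized methods.
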